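\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Exact Model Reduction and the Complexity of\\ Dynamic Programming for Control of Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

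\begin{document}
\maketitle

\begin{abstract}
We study globally optimal control of semilinear parabolic systems over long horizons. The systems are smooth, dissipative, and quadratically stabilizable by a given linear feedback. No convexity or smallness is assumed. We show that a spectral gap condition on the linear part decides both whether this class is finite dimensional and whether it is tractable. If the condition holds, the optimality equations reduce exactly to ordinary differential equations whose dimension does not depend on the horizon $T$. A policy within $\eps T$ of the global optimum is then found with $T\eps^{-C}$ evaluations of the data and Hilbert space operations. If it fails, the class has no such reduction. For large enough data bounds and horizons, the deterministic worst-case complexity is then $T\exp(\Theta(\Lambda N(\Lambda)))$, where $\Lambda=\log(1/\eps)$ and $N(\Lambda)$ is the number of eigenvalues needed for their sum to reach $\Lambda$. The upper bound is attained by dynamic programming over a tree of Newton steps. The exact reduction and the polynomial bound hold for Burgers tracking with finitely many $H^1_0$ actuators, at each fixed viscosity and choice of weights. For periodic two-dimensional Navier--Stokes tracking with sufficiently many Fourier actuators we obtain the bound $T\exp(C\log^{3/2}(1/\eps))$.
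\end{abstract}

\section{Introduction}

Viscous flows, reacting mixtures and excitable media are modeled by parabolic Partial Differential Equations (PDEs). Their optimal control is governed by a Hamilton--Jacobi--Bellman (HJB) equation on an infinite dimensional space. When the dynamics are nonlinear, the cost is in general not convex in the control, and the optimal control need not be unique.

One approach replaces the PDE by a Reduced Order Model (ROM) and solves the HJB equation of that model \cite{KK,FKS}. Galerkin models converge as their dimension grows \cite{CKL}, and nonlinear closures give suboptimal controls with error estimates \cite{CL}. The dimension must grow with the required accuracy, however, and the cost of dynamic programming on a grid is exponential in the dimension \cite{CT}. Moment relaxations \cite{KHL} and neural approximations \cite{CFHS} avoid the grid. To our knowledge they have no complexity bound for the problem considered here.

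A second approach stays in Hilbert space. Evans, So, Kendall, Liu and Theodorou \cite{STDDP} argue for this choice and develop Spatio-Temporal Differential Dynamic Programming (STDDP), which expands the value functional about a nominal trajectory. They apply it to an under-actuated Burgers equation and propose two and three space dimensions as the next step. Their convergence analysis concerns stationary points, as does recent finite dimensional theory \cite{XS}. Stronger conclusions are known under extra structure. Surjective linearized dynamics give convergence to a global minimum \cite{Roulet}, and a small Burgers target gives a unique optimal regime \cite{TZZ}. Houska and Chachuat \cite{HC} give a complete search method in Hilbert space. Its bounds are superpolynomial in the accuracy and do not address a growing horizon.

Two questions lie behind the choice between these approaches. Is the optimal control problem itself finite dimensional? And what does it cost to solve it globally?

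Without control, the first question has a classical answer. Dissipative parabolic equations have finite dimensional attractors \cite{Temam}, and a spectral gap yields an inertial manifold \cite{FST}. Such manifolds and their approximations have been used to design controllers \cite{CD}. This theory does not apply to the optimally controlled system. The optimal feedback may be discontinuous, and the optimality equations run in both directions of time.

This paper answers both questions for smooth, dissipative and stabilizable semilinear systems. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the linear part $A$, and let the other terms have order $\alpha\le 1/2$ relative to $A$. We ask for the optimal cost to within $\eps$ per unit time. There are exactly two regimes.
\begin{itemize}
\item If $(\lambda_{n+1}-\lambda_n)/\lambda_{n+1}^\alpha$ is unbounded, the optimality equations reduce exactly to finitely many Ordinary Differential Equations (ODEs), uniformly in the horizon $T$. The problem is solved with work $T\eps^{-C}$.
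\item Otherwise, optimal states can fill sets whose dimension grows linearly in time, even when the uncontrolled system is linear and exponentially stable. The worst-case work on long horizons is
\[
T\exp\big(\Theta(\Lambda N(\Lambda))\big),\qquad \Lambda=\log(1/\eps),\qquad N(\Lambda)=\min\{n:\lambda_1+\dots+\lambda_n\ge\Lambda\}.
\]
\end{itemize}
The constants depend on the bounds on the data. The lower bound requires these bounds to be large enough, concerns deterministic algorithms, and uses nonlocal coefficients. Work is counted before discretization, as specified in Section~\ref{sec:prelim}.

For $A=I-\Delta$ and $\alpha=0$, the two-dimensional torus is in the first regime. The three-dimensional torus is in the second, with exponent $\log^{8/5}(1/\eps)$. We also prove the exact reduction and the polynomial bound for Burgers reaching problems of the form used in \cite{STDDP}, with $H^1_0$ actuators. The general upper bound applies to periodic planar Navier--Stokes flow with enough Fourier actuators.

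Several of our tools come from dynamical systems. The reduction adapts the Lyapunov--Perron method, which Mielke \cite{Mielke} applied to elliptic equations in a strip. Mielke and Zelik \cite{MZ} proved entropy bounds for elliptic equations in cylinders and showed that their attractors can be infinite dimensional. That work is the closest analogue of our second regime. We also use the volume estimates of attractor theory \cite{Temam} and the mode-swapping construction of Eden, Zelik and Kalantarov \cite{EZK}. Combining local trajectory optimization with global dynamic programming goes back to Atkeson \cite{Atkeson}. The main new estimate is in Section~\ref{sec:linear}. It bounds the number of directions through which the distant past and future can influence the present, and leads to the sharp exponent above.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

Let $H$ be a real Hilbert space. Let $A$ be self-adjoint, with an orthonormal basis of eigenvectors $e_j$ and eigenvalues $0<\lambda_1\le\lambda_2\le\cdots\to\infty$. Write $\Pi_n$ for the projection onto $e_1,\dots,e_n$, and $Q_n=I-\Pi_n$. On pairs, these projections act componentwise. Fix $\alpha\in[0,1/2]$. For an integer horizon $T\ge1$, consider
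\begin{gather}
\dot X=-AX+A^\alpha\big(f(t,X)+b(t)U\big),\qquad X(0)=X_0,\label{eq:state}\\
J(U)=\phi\big(A^{-\alpha}X(T)\big)+\int_0^T\Big(\ell(t,X)+\tfrac12|U|^2\Big)\rd t,\qquad V=\inf_U J(U).\label{eq:cost}
\end{gather}
The control $U$ is square integrable with values in a Hilbert space, $b(t)$ is a bounded operator from that space into $H$, and $f(t,\cdot)$ maps $H$ to $H$. For a second order operator $A$, the value $\alpha=0$ corresponds to terms of order zero. The value $\alpha=1/2$ admits first derivatives and Neumann boundary actuation. Let $M\ge1$.

\begin{assumption}\label{as:smooth}
The maps $f(t,\cdot)$, $\ell(t,\cdot)$ and $\phi$ are $C^3$, and their derivatives of orders one to three are bounded by $M$. So are $\|f(t,0)\|$, $|\ell|$, $|\phi|$, $\|b\|$ and $\|X_0\|$. The maps $f,f_X,\ell,\ell_X$ are Lipschitz in $t$ with constant $M(1+\|X\|)$, and $b$ is Lipschitz with constant $M$.
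\end{assumption}

\begin{assumption}\label{as:stab}
A linear feedback $K$ with $\|K\|\le M$ is given such that, for all $t$, $X\in H$ and $E\in D(A^{1/2})$,
\begin{align}
\ip{A^\alpha E}{f(t,E)}&\le(1-M^{-1})\|A^{1/2}E\|^2+M,\label{eq:diss}\\
\ip{A^\alpha E}{f(t,X+E)-f(t,X)+b(t)KE}&\le(1-M^{-1})\|A^{1/2}E\|^2.\label{eq:stab}
\end{align}
\end{assumption}

Inequality \eqref{eq:diss} is dissipativity, and \eqref{eq:stab} says that $K$ stabilizes every trajectory. Both hold, with a suitable $M$, if $f$ is bounded and Lipschitz and a constant $b$ actuates sufficiently many low modes. One takes $A^\alpha bK$ to be a large negative multiple of $\Pi_n$, as in \cite{AT}. We write $\cP(M)$ for the class of problems, over all horizons, that satisfy both assumptions.

The \emph{gap condition} is
\begin{equation}\label{eq:gap}
\sup_n\frac{\lambda_{n+1}-\lambda_n}{\lambda_{n+1}^\alpha}=\infty.\tag{G}
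\end{equation}
Put $S_n=\lambda_1+\dots+\lambda_n$ and $N(\Lambda)=\min\{n:S_n\ge\Lambda\}$. Then $S_n/n\to\infty$ and $N(\Lambda)\to\infty$. For positive integers $p$,
\begin{equation}\label{eq:N}
S_{pn}\ge pS_n,\qquad N(p\Lambda)\le pN(\Lambda),\qquad N(\Lambda)\le1+\Lambda/\lambda_1.
\end{equation}

An algorithm is given $A,\alpha,M,T,X_0,b,K$ and $\eps$, and must return a number within $\eps T$ of $V$. An \emph{evaluation} returns $f$, $\ell$, $\phi$ and their first two derivatives in $X$ at one point $(t,X)$. Our lower bound counts only evaluations.

Our upper bounds count \emph{work}. This charges one unit for each evaluation, each arithmetic operation, and each of the following Hilbert space operations:
\begin{itemize}
\item an elementary manipulation of computed curves (a sum, a distance, a subdivision, or a projection onto a fixed convex set);
\item the solution of a linear forward-backward equation with piecewise constant coefficients, on an interval of length $O(\log(1/\eps))$;
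\item a truncated singular value decomposition of the solution operator of such an equation.
\end{itemize}
As in \cite{STDDP}, we do not prescribe a discretization of these operations. Constants $C,c>0$ may change from line to line. They never depend on $T$, on $\eps$, or on the particular problem within a class.

\section{The Forward-Backward Equations}

For $Z=(X,Y)$ and a bounded $g=(g_1,g_2)$, both with values in $H\times H$, we write $\cD Z=g$ if $Z$ is a continuous mild solution of
\[
\dot X+AX=A^\alpha g_1,\qquad -\dot Y+AY=A^\alpha g_2 .
\]
The first equation is integrated forward and the second backward. All the optimality systems in this paper have the form
\begin{equation}\label{eq:FB}
\cD Z=G(t,Z),\qquad X(0)=X_0,\qquad Y(T)=G_f(X(T)).
\end{equation}
A \emph{curve} is a function that solves some equation $\cD Z=g$ between finitely many jumps. It has \emph{defect} at most $\delta$ if $\|\cD Z-G(t,Z)\|\le\delta$ between the jumps, and the jumps in any interval of length one have total size at most $\delta$.

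The next definition lists the properties that our upper bounds use. It will also cover equations that are not globally Lipschitz.

\begin{definition}\label{def:tame}
A family of control problems is \emph{tame} over $(A,\alpha)$ if there are $R\ge1$ and a closed convex set $\cK=\cK_1\times\cK_2$, contained in the ball of radius $R$ in $H\times H$, with the following properties. Each problem has data $X_0\in\cK_1$, $G$, $G_f$ and a cost $\mathcal I(Z)=\psi_f(X(T))+\int_0^T\psi(t,Z)\,\rd t$, defined on $\cK$, such that:
\begin{enumerate}
\item[(T1)] $G$ and its derivative $G_Z$ are bounded by $R$, and
\[
\|G(t,Z')-G(s,Z)-G_Z(s,Z)(Z'-Z)\|\le R\big(|t-s|+\|Z'-Z\|^2\big).
\]
The same bounds hold for $G_f$. The functions $\psi$ and $\psi_f$ are $R$-Lipschitz.
\item[(T2)] Optimal controls exist. Each is represented by a solution $Z$ of \eqref{eq:FB} with $\mathcal I(Z)=V$ that stays at distance at least $1/R$ from the complement of $\cK$. We call such a $Z$ \emph{optimal}.
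\item[(T3)] Let $\delta\le1$. Every $\cK$-valued curve $\bar Z$ on $[0,T]$ with defect at most $\delta$ and $\|\bar X(0)-X_0\|\le\delta$ determines an affine feedback policy whose true cost is at most $\mathcal I(\bar Z)+R\delta T$.
\end{enumerate}
\end{definition}

For a tame family, an evaluation returns $G,G_Z,G_f,G_f',\psi,\psi_f$ at one point. We extend $G$ and $G_f$ to the whole space by composing with the nearest point projections onto $\cK$ and $\cK_1$. The extensions are bounded by $R$ and are $R$-Lipschitz in each variable.

\begin{prop}\label{prop:tame}
The class $\cP(M)$ is tame, with $U=-b^*Y$ and
\[
G(t,Z)=\big(f(t,X)-bb^*Y,\ f_X(t,X)^*Y+\ell_X(t,X)\big),\qquad G_f(X)=\phi'(A^{-\alpha}X).
\]
The policy in (T3) is $U=-b^*\bar Y+K(X-\bar X)$.
\end{prop}
\begin{proof}
See the Supplementary Information, Section~\ref{S1}.
\end{proof}

We need two facts about the linear part. First, for $0\le\theta<\lambda_{n+1}$ and an absolute constant $C$,
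\begin{equation}\label{eq:kernel}
\int_0^\infty e^{\theta v}\|A^\alpha e^{-Av}Q_n\|\,\rd v\le\frac{C\lambda_{n+1}^\alpha}{\lambda_{n+1}-\theta}.
\end{equation}
To see this, write $\lambda\ge\lambda_{n+1}$ as $\theta+(\lambda_{n+1}-\theta)y$ with $y\ge1$. Then $\lambda\le\lambda_{n+1}y$, and $\sup_{y\ge1}y^{1/2}e^{-yv}$ is integrable over $v>0$. Second, curves can be sampled at polynomial cost.

\begin{lemma}\label{lem:sample}
Let $\cD Z=g$ on an interval of length at most one, with $\|Z\|,\|g\|\le B$, and let $0<\eta\le1\le B$. The interval splits into at most $C(B/\eta)^4$ pieces, each of length at most $\eta$, on which $Z$ oscillates by at most $\eta$.
\end{lemma}
\begin{proof}
The convolution terms in the mild formula are bounded by $CB$ in $D(A^{1/4})$, since $\alpha+1/4<1$. They are therefore H\"older continuous with exponent $1/4$ and constant $CB$. The free terms satisfy
\[
\|e^{-As}x-e^{-At}x\|^2\le\|e^{-As}x\|^2-\|e^{-At}x\|^2\qquad(s<t).
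\]
So $C(B/\eta)^2$ further cuts suffice for them.
\end{proof}

\section{Exact Reduction to Finite Dimensions}

Under the gap condition, the high modes of the state and costate are determined by their low modes.

\begin{theorem}\label{thm:reduction}
Consider a tame family and assume \eqref{eq:gap}. There are $n$, $\theta>0$ and $C$ with the following properties, where $\Pi=\Pi_n$. Each problem has maps $\Phi_t(\cdot\,;X_0):\Pi H\times\Pi H\cong\Rb^{2n}\to H\times H$, $0\le t\le T$, such that
\begin{equation}\label{eq:lip}
\|\Phi_t(z;X_0)-\Phi_t(z';X_0')\|\le C|z-z'|+Ce^{-\theta t}\|X_0-X_0'\|.
\end{equation}
The solutions of \eqref{eq:FB}, with $G$ and $G_f$ extended as above, are exactly the functions $Z(t)=\Phi_t(z(t))$ for which $z=(z_1,z_2)$ solves
\begin{equation}\label{eq:ODE}
\begin{aligned}
\dot z_1+Az_1&=A^\alpha\Pi G_1(t,\Phi_t(z)),& z_1(0)&=\Pi X_0,\\
-\dot z_2+Az_2&=A^\alpha\Pi G_2(t,\Phi_t(z)),& z_2(T)&=\Pi G_f\big(\Phi_T(z(T))_1\big).
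\end{aligned}
\end{equation}
In particular, every optimal $Z$ has this form.
\end{theorem}
\begin{proof}
Let $\theta=(\lambda_n+\lambda_{n+1})/2$, $\gamma=(\lambda_{n+1}-\lambda_n)/2$ and $Q=Q_n$. Fix $t$ and $z$, and give $C([0,T];H\times H)$ the norm $\|Z\|_t=\sup_se^{-\theta|s-t|}\|Z(s)\|$. Given a forcing $g$, define first $X$ and then $Y$ by
\begin{align*}
\Pi X(s)&=e^{-A(s-t)}z_1+\int_t^se^{-A(s-v)}A^\alpha\Pi g_1\,\rd v,\\
QX(s)&=e^{-As}QX_0+\int_0^se^{-A(s-v)}A^\alpha Qg_1\,\rd v,\\
\Pi Y(s)&=e^{A(s-t)}z_2-\int_t^se^{A(s-v)}A^\alpha\Pi g_2\,\rd v,\\
QY(s)&=e^{-A(T-s)}QG_f(X(T))+\int_s^Te^{-A(v-s)}A^\alpha Qg_2\,\rd v.
\end{align*}
Let $\cT Z$ be the result for $g=G(\cdot,Z)$.

In the low-mode integrals, $v$ lies between $t$ and $s$. These operators therefore have norm at most $\lambda_n^\alpha/\gamma$. For the high-mode integrals, use $|v-t|\le|s-t|+|s-v|$ and \eqref{eq:kernel}. The integrals in each of $X$ and $Y$ thus have norm at most $\kappa=C\lambda_{n+1}^\alpha/\gamma$, with $C$ absolute. A change $\delta X$ alters the terminal term by at most
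\[
Re^{-\theta(T-s)}e^{\theta(T-t)}\|\delta X\|_t\le Re^{\theta|s-t|}\|\delta X\|_t .
\]
Hence $\cT$ has Lipschitz constant at most $(2+R)R\kappa$. By \eqref{eq:gap}, we can choose $n$ to make this at most $1/2$.

Let $Z_{t,z}$ be the fixed point, and set $\Phi_t(z)=Z_{t,z}(t)$. The free low-mode terms have norm at most $C|z|$, and $\|e^{-A\cdot}QX_0\|_t\le e^{-\theta t}\|X_0\|$. The contraction estimate gives \eqref{eq:lip}, and more generally
\begin{equation}\label{eq:lip2}
\|Z_{t,z}-Z_{t,z'}\|_t\le C|z-z'|.
\end{equation}

Suppose that $\cD Z=G(\cdot,Z)$ and that $Z$ satisfies the high-mode parts of the two boundary conditions. Then $Z=Z_{t,\Pi Z(t)}$ for every $t$, by uniqueness of the fixed point. So $Z(t)=\Phi_t(\Pi Z(t))$, and $\Pi Z$ solves the differential equations in \eqref{eq:ODE}.

Conversely, those equations are Lipschitz in $z$. Any solution $z$ therefore coincides with $\Pi Z_{0,z(0)}$, and $\Phi_t(z(t))=Z_{0,z(0)}(t)$. Finally, the boundary conditions in \eqref{eq:ODE} are the low-mode parts of those in \eqref{eq:FB}.
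\end{proof}

\begin{remark}
The reduced variables include the low modes of the costate, that is, of the gradient of the value functional wherever that gradient exists. This allows the reduction to hold when several optimal controls leave the same state.
\end{remark}

\section{The Linearized Equations without a Spectral Gap}\label{sec:linear}

Without \eqref{eq:gap}, the low modes at one time no longer determine a solution. We prescribe them on a grid of times instead.

Let $I=[t_-,t_+]$. Let $W(t)$ be a piecewise constant operator on $H\times H$ and $W_f$ an operator on $H$, all of norm at most $R$. Let $\Pi=\Pi_{n_0}$ and $Q=Q_{n_0}$, and let $\tau$ be the reciprocal of an integer. The \emph{reset times} $t_i$ are $t_-$ and the points of $\tau\mathbb Z$ in the interior of $I$. The \emph{reset problem} with data $(\xi,\zeta,(z_i),r)$ is
\begin{equation}\label{eq:reset}
\begin{gathered}
\cD Z=WZ+r\quad\text{between reset times},\qquad QZ\ \text{continuous},\qquad\Pi Z(t_i+)=z_i,\\
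QX(t_-)=\xi,\qquad QY(t_+)=QW_fX(t_+)+\zeta .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:reset}
There are $n_0$, $\tau$ and $C$, depending only on $A,\alpha,R$, such that \eqref{eq:reset} has a unique solution and
\[
\sup_I\|Z\|\le C\big(\|\xi\|+\|\zeta\|+\max_i|z_i|+\sup_I\|r\|\big).
\]
\end{lemma}
\begin{proof}
Replace $WZ+r$ by a given $g$. Integrate $\Pi Z$ forward from each reset time and $QX$ forward from $t_-$. Then integrate $QY$ backward from $t_+$. By \eqref{eq:kernel} with $\theta=0$, the resulting map $g\mapsto Z$ has Lipschitz constant at most
\[
C(1+R)\big(\lambda_{n_0+1}^{\alpha-1}+\tau\lambda_{n_0}^\alpha e^{\tau\lambda_{n_0}}\big)
\]
in the supremum norm. Choose first $n_0$ and then $\tau$ to make this at most $1/(2R)$, and apply the contraction principle.
\end{proof}

Fix these $n_0$ and $\tau$. The values $z_i$ contribute a bounded number of parameters per unit time. The data $\xi$ and $\zeta$ are infinite dimensional, but few of their directions reach the interior of $I$.

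\begin{theorem}\label{thm:width}
Let $N\le|I|$ be a positive integer. There are subspaces $H_-,H_+\subset QH$ of dimension at most $2N$ with the following properties.
\begin{enumerate}
\item[(i)] If $\xi\perp H_-$ and all other data vanish, then $\|Z(t)\|\le Ce^{-S_N/8}\|\xi\|$ for $t\ge t_-+N$.
\item[(ii)] If $W_f=0$, $\zeta\perp H_+$ and all other data vanish, then $\|Z(t)\|\le Ce^{-S_N/8}\|\zeta\|$ for $t\le t_+-N$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $N\ge n_0$, since smaller $N$ are covered by Lemma~\ref{lem:reset}.

(i) Consider the linear space of solutions whose only nonzero datum is $\xi$, and put $v=(X,\Pi Y)$. The restriction of such a solution to $[t,t_+]$ solves a reset problem with data $QX(t)$ and $\Pi Z(t)$. Lemma~\ref{lem:reset} gives
\begin{equation}\label{eq:cone}
\sup_{s\ge t}\|Z(s)\|\le C\|v(t)\|.
\end{equation}
Let $\tilde A=A\oplus A|_{\Pi H}$. Between resets, $\dot v+\tilde Av=\tilde A^\alpha\rho$, where
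\[
\rho=\big((WZ)_1,\ 2A^{1-\alpha}\Pi Y-\Pi(WZ)_2\big).
\]
By \eqref{eq:cone}, $\|\rho(t)\|\le C\|v(t)\|$. Thus $v$ satisfies a forward parabolic inequality. Since $\alpha\le1/2$, the usual energy identity holds, and it gives
\begin{equation}\label{eq:energy}
\ip{\dot v}{v}\le-\tfrac12\|\tilde A^{1/2}v\|^2+C\|v\|^2 .
\end{equation}

Take $D=N+n_0\le2N$ such solutions, and let $\omega(t)$ be the volume spanned by $v_1(t),\dots,v_D(t)$. At almost every time with $\omega>0$, the logarithmic derivative of $\omega$ equals $\sum_i\ip{\dot\varphi_i}{\varphi_i}$. Here the $\varphi_i$ are constant linear combinations of the $v_j$ that are orthonormal at that time. Each $\varphi_i$ satisfies \eqref{eq:energy}. The sum of the $D$ smallest eigenvalues of $\tilde A$ is at least $S_N$, so
\[
\frac{\rd}{\rd t}\log\omega\le-\tfrac12S_N+CD .
\]
A reset acts on $v$ as an orthogonal projection, which does not increase volumes. If $\omega$ vanishes, it stays zero by \eqref{eq:cone}.

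It follows that the operator $L:\xi\mapsto v(t_-+N)$ multiplies $D$-dimensional volumes by at most $s^D$, where $s=\exp(-S_N/4+CN)$. Let $H_-$ be the spectral subspace of $(L^*L)^{1/2}$ for $(2s,\infty)$. Its dimension is less than $D$, since otherwise some volume would be multiplied by at least $(2s)^D$. On its orthogonal complement, $\|L\xi\|\le2s\|\xi\|$. Because $S_N/N\to\infty$, we have $s\le Ce^{-S_N/8}$. Now apply \eqref{eq:cone} at time $t_-+N$.

(ii) Put $v=QY$. On $[t_-,t]$, the solution solves a reset problem whose only nonzero datum is $v(t)$. Hence $\sup_{s\le t}\|Z(s)\|\le C\|v(t)\|$. In reversed time, $v$ satisfies \eqref{eq:energy} with $A|_{QH}$ in place of $\tilde A$, and it has no jumps. The same volume argument applies.
\end{proof}

\section{A Global Dynamic Programming Algorithm}

The algorithm runs Bellman's recursion over approximate solutions of the optimality equations. A \emph{library} of accuracy $\eta$ for stage $k\in\{0,\dots,T-1\}$ is a finite set $\cL_k$ of $\cK$-valued curves on $[k,k+1]$ with two properties. Each member has defect at most $C_1\eta$. And on $[k,k+1]$, each optimal $Z$ is uniformly within $C_1\eta$ of some member. The constant $C_1$ depends only on the family.

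\begin{prop}\label{prop:library}
Consider a tame family. Let $\eta$ be sufficiently small, and put $\Lambda=\log(1/\eta)$. A library for any stage can be computed with work
\begin{enumerate}
\item[(i)] $\eta^{-C}$ if \eqref{eq:gap} holds;
\item[(ii)] $\exp(C\Lambda N(\Lambda))$ in all cases.
\end{enumerate}
The same bounds hold for its size. The computation uses $X_0$ only if $k\le C\Lambda$.
\end{prop}

\begin{proof}[Proof of (i)]
We use the notation of Theorem~\ref{thm:reduction}, with $t=k$. Let $z$ range over an $\eta$-net of the ball of radius $R$ in $\Rb^{2n}$. By \eqref{eq:lip2}, each optimal $Z$ is within $C\eta$ of some $Z_{k,z}$ on $[k,k+1]$.

To approximate $Z_{k,z}$, iterate $\cT$ from zero with two modifications. Let $I=[k-L,k+1+L]\cap[0,T]$, where $L=\lceil\Lambda/\theta\rceil$. First, drop the forcing outside $I$, and drop the term containing $X_0$ or $G_f$ if the corresponding endpoint is not in $I$. Second, subdivide $I$ by Lemma~\ref{lem:sample} for the current iterate, and replace $G(s,Z(s))$ by one sample on each piece.

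These changes alter each step by at most $C\eta$ in $\|\cdot\|_k$. After $C\Lambda$ steps, the last two iterates are therefore within $C\eta$ of $Z_{k,z}$ in that norm. The last one then has defect at most $C\eta$ on $[k,k+1]$. Keep it if it is $\cK$-valued there. By (T2), the curves that approximate an optimal $Z$ are kept.

On $I$ the iterates are bounded by $Ce^{\theta L}\le C/\eta$. Hence each step needs only polynomially many samples.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\delta_0<1/R$ be a small constant, and set
\[
\delta_{j+1}=\delta_j^{3/2},\qquad\Lambda_j=\log(1/\delta_j),\qquad N_j=8N(\Lambda_j).
\]
By \eqref{eq:N}, $e^{-S_{N_j}/8}\le\delta_j$. Let $p\ge1$ be the first index with $\delta_p\le\eta$. Define the shrinking windows
\[
I_j=[k-L_j,k+1+L_j]\cap[0,T],\qquad L_j=N_j+\dots+N_{p-1},\qquad L_p=0 .
\]
We construct lists $\cL^j$ of $\cK$-valued curves on $I_j$ such that each optimal $Z$ is within $\delta_j$ of a member of $\cL^j$.

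\emph{The first list.} Given $\delta'>0$, choose $n'$ large. By \eqref{eq:kernel}, $Q_{n'}Z(t)$ is then within $\delta'$ of
\[
\big(e^{-At}Q_{n'}X_0,\ e^{-A(T-t)}Q_{n'}G_f(X(T))\big).
\]
Each of these two terms is itself smaller than $\delta'$ at distance at least one from its endpoint. The function $\Pi_{n'}Z$ is bounded and uniformly Lipschitz in time. So it is within $\delta'$ of a step function with a fixed step length and values in a fixed finite set.

There are at most $e^{C|I_0|}$ such step functions. To each, add the terms above for the endpoints that lie in $I_0$, with $X(T)$ replaced by its approximation. Discard the curves that leave $\cK$. If $\delta'$ is a small enough multiple of $\delta_0$, the remaining curves form $\cL^0$.

\emph{A Newton step.} Let $\bar Z\in\cL^j$, and write $\delta=\delta_j$ and $I_j=[t_-,t_+]$. Subdivide $I_j$ by Lemma~\ref{lem:sample} at accuracy $\delta^2$. On a piece with sample time $s$, define
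\[
\hat G(t,Z)=G(s,\bar Z(s))+G_Z(s,\bar Z(s))(Z-\bar Z(s)).
\]
By (T1),
\begin{equation}\label{eq:model}
\|G(t,Z)-\hat G(t,Z)\|\le10R\delta^2\qquad\text{if }Z\in\cK\text{ and }\|Z-\bar Z(t)\|\le2\delta .
\end{equation}
Let $W$ be the linear part of $\hat G$. Let $Z^\sharp$ solve $\cD Z=\hat G(t,Z)$ with resets to $\Pi\bar Z(t_i+)$ and with the following high-mode boundary conditions.

At $t_-$, use $QX_0$ if $t_-=0$ and $Q\bar X(t_-)$ otherwise. If $t_+<T$, use $Q\bar Y(t_+)$ at $t_+$, and put $W_f=0$. If $t_+=T$, use the linearization of $G_f$ at $\bar X(T)$, and put $W_f=G_f'(\bar X(T))$. Lemma~\ref{lem:reset} shows that $Z^\sharp$ exists.

\emph{Branching.} Suppose that an optimal $Z$ is within $\delta$ of $\bar Z$. Then $Z-Z^\sharp$ solves \eqref{eq:reset} with $\|r\|\le10R\delta^2$ and $|z_i|\le\delta$. We have $\|\xi\|\le\delta$, and $\xi=0$ if $t_-=0$. We have $\|\zeta\|\le\delta$ if $t_+<T$, and $\|\zeta\|\le R\delta^2$ if $t_+=T$.

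Take $H_\pm$ from Theorem~\ref{thm:width} with $N=N_j$. At an endpoint equal to $0$ or $T$, take the zero subspace instead. Choose $\delta^2$-nets of the balls of radius $\delta$ in $H_-$, in $H_+$, and in $\Rb^{2n_0}$ for each reset time. The \emph{children} of $\bar Z$ are the sums of $Z^\sharp$ and the solutions of \eqref{eq:reset} with $r=0$ and data in these nets. Their number is at most
\[
(3/\delta)^{C(|I_j|+N_j)} .
\]
By Lemma~\ref{lem:reset} and Theorem~\ref{thm:width}, one child is within $C\delta^2$ of $Z$ on $I_{j+1}$. We choose $\delta_0$ so small that this is at most $\delta_{j+1}$.

Let $\cL^{j+1}$ consist of the children that, on $I_{j+1}$, are $\cK$-valued and within $2\delta$ of their parent. The child that approximates $Z$ passes both tests.

\emph{The last list.} Remove from $\cL^p$ the curves with a jump larger than $2\delta_p$. Curves within $\delta_p$ of a continuous function are not removed. By \eqref{eq:model}, the remaining curves have defect at most $C\eta$, so they form a library.

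\emph{Counting.} The $\Lambda_j$ grow geometrically, and $\Lambda_{p-1}\le\Lambda$. The logarithm of the number of curves created at any level is therefore at most
\[
C\sum_{j<p}\Lambda_j\sum_{j\le i<p}N_i\le C\sum_{i<p}N_i\Lambda_i\le C\Lambda N(\Lambda).
\]
There are at most $C\Lambda$ levels. By \eqref{eq:N}, all windows have length at most $C\Lambda$, so each curve costs work $\eta^{-C}$.
\end{proof}

The Newton step solves a linear forward-backward system about a nominal trajectory, as a pass of STDDP does. Branching over the directions that this step cannot determine makes the search global. The tree has depth $O(\log\log(1/\eta))$. Algorithm~\ref{alg} joins the libraries.

\begin{algorithm}[t]
\caption{Dynamic programming over libraries}\label{alg}
\begin{algorithmic}[1]
\For{$k=T-1$ down to $0$}
\State Compute $\cL_k$ by Proposition~\ref{prop:library}
\For{$\bar Z\in\cL_k$}
\State Compute $w(\bar Z)$, a sampled approximation of $\int_k^{k+1}\psi(t,\bar Z)\,\rd t$ with error $O(\eta)$
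\If{$k=T-1$} $v(\bar Z)=w(\bar Z)+\psi_f(\bar X(T))$
\Else{} $v(\bar Z)=w(\bar Z)+\min\{v(Z'):Z'\in\cL_{k+1},\ \|Z'(k+1)-\bar Z(k+1)\|\le2C_1\eta\}$
\EndIf
\EndFor
\EndFor
\State $\hat V=\min\{v(\bar Z):\bar Z\in\cL_0,\ \|\bar X(0)-X_0\|\le C_1\eta\}$, where $\min\emptyset=\infty$ throughout
\State Concatenate the minimizing curves, and return $\hat V$ and the policy given by (T3)
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Consider a tame family, for instance $\cP(M)$. Let $0<\eps\le1/e$ and $\Lambda=\log(1/\eps)$. With $\eta$ a small constant multiple of $\eps$, Algorithm~\ref{alg} returns $\hat V$ with $|\hat V-V|\le\eps T$, and a policy of cost at most $V+\eps T$. Its work is at most
\[
T\eps^{-C}\quad\text{under \eqref{eq:gap}},\qquad\qquad T\exp\big(C\Lambda N(\Lambda)\big)\quad\text{in all cases}.
\]
\end{theorem}
\begin{proof}
Take an optimal $Z$ and an approximating member of each library. These members form a path that the recursion allows, so $\hat V\le V+C\eta T$.

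Conversely, every allowed path is a $\cK$-valued curve of defect at most $C\eta$ whose state starts within $C_1\eta$ of $X_0$. By (T3), the returned policy has cost at most $\hat V+C\eta T$. This cost is also at least $V$. Both accuracy claims follow.

The recursion makes $|\cL_k||\cL_{k+1}|$ comparisons at stage $k$. Proposition~\ref{prop:library}, Lemma~\ref{lem:sample} and \eqref{eq:N} give the bounds on the work.
\end{proof}

\begin{remark}
The libraries and values at stages $k>C\Lambda$ do not depend on $X_0$. Once they are stored, the value functional and a policy at any other initial state of the family are obtained with work independent of $T$.
\end{remark}

\section{Necessity of the Gap and Optimality of the Algorithm}

When the gaps are too small, the lower order terms can move information up the spectrum. The state then records a long history of independent control decisions.

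\begin{theorem}\label{thm:lower}
Suppose that \eqref{eq:gap} fails. There are $M$ and $c>0$ such that the following hold in $\cP(M)$, already for one fixed linear, exponentially stable system with a scalar control.
\begin{enumerate}
\item[(i)] There is a time-periodic cost for which, whenever $4k\le T$, the optimal states at time $4k$ contain a box of dimension $k$.
\item[(ii)] Let $\eps$ be sufficiently small, $\Lambda=\log(1/\eps)$ and $T\ge2N(\Lambda)$. Every deterministic algorithm that finds $V$ to within $\eps T$ makes at least $T\exp(c\Lambda N(\Lambda))$ evaluations on some problem.
\end{enumerate}
\end{theorem}
\begin{proof}
Failure of \eqref{eq:gap} gives $\lambda_{j+1}\le C\lambda_j$, and hence $\lambda_{j+1}-\lambda_j\le C\lambda_j^\alpha$.

\emph{Dynamics.} Choose smooth functions $\chi$ and $\omega$ with compact support in $(0,1)$, such that $0\le\chi\le1$, $\chi=1$ on an interval containing the support of $\omega$, and $\int\omega=\pi/2$. A \emph{swap} of modes $j$ and $j+1$ is the evolution, over a unit interval, of
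\[
\dot x_j=-\big(\lambda_j+\chi(t)(\lambda_{j+1}-\lambda_j)\big)x_j-\omega(t)x_{j+1},\qquad
\dot x_{j+1}=-\lambda_{j+1}x_{j+1}+\omega(t)x_j .
\]
The two decay rates agree during the rotation. So the swap sends $e_j$ to $\mu e_{j+1}$, where $e^{-\lambda_{j+1}}\le\mu\le1$.

The system starts at $X_0=0$ and has period $4$.
\begin{itemize}
\item On $[0,1]$, $\dot X=-AX+\beta(t)Ue_1$, where $\beta$ is a nonzero smooth function supported in $(0,1/2)$.
\item On $[1,2]$, the pairs $(1,2),(3,4),\dots$ are swapped.
\item On $[2,3]$, the pairs $(2,3),(4,5),\dots$ are swapped, and mode $1$ decays freely.
\item On $[3,4]$, $\dot X=-AX$.
\end{itemize}
By the bound on the gaps, this is of the form \eqref{eq:state}, with $f(t,\cdot)$ a bounded linear operator that is smooth in $t$. Also $\ip{A^\alpha E}{f(t,E)}\le0$. So the system is exponentially stable, and Assumption~\ref{as:stab} holds with $K=0$.

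For every control, the state at the start of each period lies in the span of $e_3,e_5,\dots$. Put $s_k=x_1(4k+\frac12)$. During $[4k+3,4k+4]$, the state is
\begin{equation}\label{eq:box}
X(t)=\sum_{i=0}^ks_{k-i}\,\mu_i(t-4k)\,e_{2i+3},\qquad e^{-4S_{2i+3}}\le\mu_i\le1 .
\end{equation}
Indeed, a component written $i$ periods earlier decays at rate at most $\lambda_{2i+3}$ during the current period.

\emph{Cost.} The least value of $\frac12\int U^2$ that produces $s_k=s$ is $\kappa s^2/2$, for a constant $\kappa>0$. Let $q$ be smooth and compactly supported, with $q(s)\le s^2/2$ and equality for $|s|\le1$. Let $\chi_0\ge0$ be smooth and supported in $(1/2,1)$, with integral one. Take $\phi=0$ and the $4$-periodic running cost given on $[0,4]$ by
\[
\ell_0(t,X)=-\kappa\,\chi_0(t)\,q\big(e^{\lambda_1(t-1/2)}x_1\big).
\]
Then $J\ge\sum_k\kappa(s_k^2/2-q(s_k))\ge0$. Every sequence with all $s_k\in[-1,1]$ is attained at zero cost. Thus $V=0$, and \eqref{eq:box} proves (i).

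\emph{Hidden rewards.} For (ii) we hide small rewards in the box, as in classical oracle lower bounds such as \cite{CT}. Let $m$ be the largest integer with $S_{2m+1}\le\Lambda/80$. For small $\eps$ we have $m\ge1$. By \eqref{eq:N},
\[
2m<N(\Lambda)\le80(2m+3).
\]
The horizon contains $B=\lfloor T/4m\rfloor\ge T/8m$ disjoint blocks of $m$ periods.

In one block, let the vector $s$ of its $m$ decisions range over $(\eps^{1/20}\mathbb Z\cap[-1,1])^m$. This gives at least $e^{m\Lambda/20}$ choices. On the last unit interval $[t_*,t_*+1]$ of the block, $y_s(t)=\Pi_{2m+1}X(t)$ depends only on $s$. By \eqref{eq:box}, distinct $y_s(t)$ are at distance at least $\eps^{1/20}e^{-4S_{2m+1}}\ge\eps^{1/10}$.

Put $\varrho=\eps^{1/10}/3$. Choose a smooth $\vartheta$ supported in $(-1,1)$ with $\vartheta(0)=1$, and define
\[
\ell_s(t,X)=-\eps^{1/2}\chi_0(t-t_*)\,\vartheta\big(\varrho^{-2}\|\Pi_{2m+1}X-y_s(t)\|^2\big).
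\]
Over all blocks and all $s$, these functions have disjoint supports. Since $\|\dot y_s\|\le\lambda_{2m+1}\sqrt m\le C\Lambda^2$, the bounds on $\ell_s$ required in Assumption~\ref{as:smooth} are at most $C\eps^{1/2}\varrho^{-3}\Lambda^2$. This tends to zero with $\eps$. Hence any collection of these functions can be added to $\ell_0$ within one fixed class $\cP(M)$.

Suppose that an algorithm makes fewer than $\frac12Be^{m\Lambda/20}$ evaluations on the problem with cost $\ell_0$. In at least half of the blocks, it misses the support of some $\ell_s$. Add one such function in each of those blocks. The algorithm receives the same answers and returns the same number.

The decisions in different blocks are independent, so one control collects all the added rewards at zero original cost. The new value is therefore at most
\[
-\tfrac12B\eps^{1/2}\le-\frac{T\eps^{1/2}}{16m}<-2\eps T .
\]
The algorithm fails on one of the two problems. Thus at least $(T/16m)e^{m\Lambda/20}$ evaluations are necessary, which proves (ii).
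\end{proof}

\begin{corollary}\label{cor:main}
For given $A$ and $\alpha$, the following are equivalent.
\begin{enumerate}
\item[(a)] The gap condition \eqref{eq:gap} holds.
\item[(b)] For every $M$ there is $n$ such that, for every problem in $\cP(M)$ and every $t$, the optimal states at time $t$ lie in a Lipschitz image of $\Rb^n$.
\item[(c)] For every $M$ there are $C$ and a deterministic algorithm that finds $V$ to within $\eps T$ on $\cP(M)$ with at most $T\eps^{-C}$ evaluations, for all $\eps\le1/e$.
\end{enumerate}
If they fail, then for $M$ large, $\eps$ small and $T\ge2N(\Lambda)$, the least worst-case number of evaluations of a deterministic algorithm is $T\exp(\Theta(\Lambda N(\Lambda)))$.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:tame} and Theorems~\ref{thm:reduction} and \ref{thm:upper} show that (a) implies (b) and (c). Theorem~\ref{thm:lower} gives both converses, because Lipschitz maps do not increase Hausdorff dimension and $N(\Lambda)\to\infty$. The last statement combines Theorems~\ref{thm:upper} and \ref{thm:lower}.
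\end{proof}

For example, let $A=I-\Delta$ on the torus $\Tb^d=(\Rb/2\pi\mathbb Z)^d$, with $\alpha=0$. The gap condition holds for $d=1$. It holds for $d=2$ because sums of two squares have density zero. For $d=3$, the gaps are bounded by Legendre's three-square theorem. There $\lambda_j\asymp j^{2/3}$ and $N(\Lambda)\asymp\Lambda^{3/5}$, so the complexity is $T\exp(\Theta(\log^{8/5}(1/\eps)))$.

\section{Application to Fluid Equations}

\subsection{The Burgers Equation}

The velocity reaching task of \cite{STDDP} has the form
\begin{gather}
h_t+hh_x=\nu h_{xx}+\mathbf m(x)^\top U(t),\qquad h(t,0)=h(t,1)=\beta,\qquad h(0,\cdot)=h_0,\label{eq:burgers}\\
J=\frac12\int_0^1\rho_f\,(h(T)-h_{\rm des})^2\rd x+\frac12\int_0^T\Big(\int_0^1\rho\,(h-h_{\rm des})^2\rd x+r|U|^2\Big)\rd t .\nonumber
\end{gather}
The advection term has order $\alpha=1/2$, for which \eqref{eq:gap} fails. We remove it by a Hopf--Cole transformation of both the state and the costate. For uncontrolled equations, this transformation was used to construct inertial manifolds in \cite{Vuk}.

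\begin{theorem}\label{thm:burgers}
Fix $\nu,r>0$, $\beta\in\Rb$, $h_0\in\beta+H^1_0(0,1)$, and finitely many actuator profiles $\mathbf m$ in $H^1_0(0,1)$. Fix $h_{\rm des}\in L^\infty(0,1)$ and nonnegative $\rho,\rho_f\in L^\infty(0,1)$. The problems \eqref{eq:burgers}, for $T=1,2,\dots$, form a tame family with $\lambda_j=\nu\pi^2j^2$ and $\alpha=1/3$. Consequently, their optimal trajectories are described exactly by an ODE system of dimension independent of $T$, and a control of cost at most $V+\eps T$ is found with work $T\eps^{-C}$.
\end{theorem}
\begin{proof}
Optimal controls exist and satisfy $rU=-\int\mathbf m\,p\,\rd x$ (cf.\ \cite{Volk}), where
\[
-p_t-hp_x-\nu p_{xx}=\rho(h-h_{\rm des}),\qquad p|_{x=0,1}=0,\qquad p(T)=\rho_f(h(T)-h_{\rm des}).
\]
Section~\ref{S2} proves that, along optimal trajectories,
\begin{equation}\label{eq:bbound}
\|h(t)\|_{H^1}+\|p(t)\|_{L^\infty}\le C .
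\end{equation}

Consider the self-adjoint operator $-\nu\partial_x^2$ with the boundary conditions $2\nu w_x+\beta w=0$. It has a positive unit eigenfunction $w_0\propto e^{-\beta x/2\nu}$, with eigenvalue $-\beta^2/4\nu$. Its other eigenfunctions are $(2\nu\partial_x-\beta)\sin j\pi x$, with eigenvalues $\nu\pi^2j^2$. The list is complete because $2\nu\partial_x+\beta$ maps any eigenfunction to zero or to a Dirichlet eigenfunction.

Let $\mathcal H_1\subset H^2$ be the part of its domain orthogonal to $w_0$, with norm $\|\nu w_{xx}\|_{L^2}$. Let $\mathcal H_2=L^2$, carrying the Dirichlet operator. Through their eigenbases, both are copies of one pair $(H,A)$ with $\lambda_j=\nu\pi^2j^2$.

Define $w>0$ by $h=-2\nu w_x/w$ and $\int ww_0\,\rd x=1$. Put
\[
X=w-w_0,\qquad Y=p/w,\qquad a=\frac1{2\nu}\int_0^x\mathbf m^\top U\,\rd y,\qquad\kappa=\int_0^1aww_0\,\rd x-\frac{\beta^2}{4\nu}.
\]
The Hopf--Cole computation gives $w_t=\nu w_{xx}+(\kappa-a)w$. Using $2\nu w_x+hw=0$ and $2\nu w_{xx}/w=-h_x+h^2/2\nu$, we obtain
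\begin{align*}
X_t-\nu X_{xx}&=\frac{\beta^2}{4\nu}w_0+(\kappa-a)w,\\
-Y_t-\nu Y_{xx}&=(\kappa-a-h_x)Y+\rho(h-h_{\rm des})/w .
\end{align*}
Here $rU=-\int\mathbf m\,wY\,\rd x$, and $Y(T)=\rho_f(h(T)-h_{\rm des})/w(T)$.

Since $\mathbf m\in H^1_0$, multiplication by $a$ preserves $H^2$ and the boundary conditions. By the choice of $\kappa$, the first right-hand side therefore lies in $\mathcal H_1$. The second lies in $L^1$, and $A^{-1/3}$ maps $L^1$ boundedly into $L^2$ because $\sum j^{-4/3}<\infty$. So the system has the form \eqref{eq:FB} with $\alpha=1/3$.

Take
\[
\cK=\{X:w_0+X\ge c,\ \|X\|\le C\}\times\{Y:\|Y\|\le C\}.
\]
Near $\cK$, the maps $X\mapsto1/w\in H^2$ and $X\mapsto h\in H^1$ are smooth with bounded derivatives. This gives (T1). For suitable $c$ and $C$, the bound \eqref{eq:bbound} gives (T2).

Now take a $\cK$-valued curve of defect $\delta$. Its residual in the equation for $w$ is $O(\delta)$ in $A^{1/3}\mathcal H_1\subset H^1$. The corresponding $\bar h$ and $\bar U$ are bounded. They solve \eqref{eq:burgers}, with the exact boundary values, up to a force, jumps and an initial error that are $O(\delta)$ in $L^2$.

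Apply $\bar U$ in open loop. The resulting $h$ is bounded by \eqref{eq:sup}, and \eqref{eq:L1} gives $\|h-\bar h\|_{L^1}\le C\delta$ at all times. The costs differ by at most $C\delta T$, which is (T3).

Finally, the quotient in \eqref{eq:gap} grows like $n^{1/3}$. Theorems~\ref{thm:reduction} and \ref{thm:upper} apply.
\end{proof}

\subsection{The Navier--Stokes Equations}

Consider divergence-free fields of mean zero on $\Tb^2$. Let $A$ be $\nu$ times the Stokes operator, with $L^2$-orthonormal eigenfunctions $e_j$. Let $\mathcal B(X,X')$ be the Leray projection of $(X\cdot\nabla)X'$. The problem is
\begin{equation}\label{eq:NS}
\dot X+AX+\mathcal B(X,X)=f_0+\sum_{j\le m}U_je_j,\qquad
J=\frac12\int_0^T\big(\|X-X_{\rm des}\|_{L^2}^2+r|U|^2\big)\rd t .
\end{equation}

\begin{theorem}\label{thm:NS}
Fix $\nu,r>0$ and smooth, time-independent fields $f_0$, $X_{\rm des}$ and $X_0$. There is $m_0$ such that, for each $m\ge m_0$, the problems \eqref{eq:NS} for $T=1,2,\dots$ form a tame family with $\alpha=1/2$. A policy of cost at most $V+\eps T$ is found with work $T\exp(C\log^{3/2}(1/\eps))$.
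\end{theorem}
\begin{proof}
Tameness is proved in Section~\ref{S3}. Since $\lambda_j\asymp j$, we have $N(\Lambda)\asymp\Lambda^{1/2}$. Apply Theorem~\ref{thm:upper}.
\end{proof}

\section{Discussion \& Conclusion}

For the parabolic class studied here, the spectrum of the linear part determines the complexity of global optimal control, up to a constant factor in the exponent. Under the gap condition there is an exact ROM for the state and costate together, and the work is polynomial in $1/\eps$. Otherwise the class has no exact ROM of bounded dimension. The work is then still linear in the horizon and at most $\exp(o(\log^2(1/\eps)))$ per unit time, and branching Newton steps attain the optimal order of the exponent.

The results have limits. The exponents depend on the size of the data, including the viscosity and the cost weights, and may be very large. We count Hilbert space operations and have not analyzed their discretization. Dirichlet boundary control lies outside the range $\alpha\le1/2$. The lower bound uses nonlocal, time-dependent coefficients and a nonconvex running cost, so it does not apply to any particular fluid equation. Whether planar Navier--Stokes tracking has an exact reduction, or polynomial complexity, remains open.

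\newpage
\section*{Supplementary Information}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

The three proofs below need bounds on optimal trajectories that are uniform in $T$. In each case we switch off the control on its most expensive stretch and compare costs.

Let $a_0,\dots,a_{T-1}\ge0$, extended by zero, and let $\Gamma>0$. Suppose that $\max_ja_j>\Gamma$. Choose an integer interval $[k,s)$ that maximizes $\sum_{k\le j<s}(a_j-\Gamma)$, and put $\sigma=\sum_{k\le j<s}a_j$. Maximality gives, for all $i\ge1$,
\begin{equation}\label{eq:max}
\sigma\ge\Gamma(s-k),\qquad\sigma\ge\max_ja_j,\qquad\sum_{k-i\le j<k}a_j\le\Gamma i,\qquad\sum_{s\le j<s+i}a_j\le\Gamma i .
\end{equation}
To bound all the $a_j$, it therefore suffices to bound $\sigma$ for one fixed $\Gamma$.

\section{Proof of Proposition~\ref{prop:tame}}\label{S1}

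A minimizing sequence of controls is bounded in $L^2$. By parabolic regularity, its states are precompact in $L^2(0,T;H)$ and the vectors $A^{-\alpha}X(T)$ are precompact in $H$. Hence a minimizer exists. The first variation gives $U=-b^*A^\alpha P$, where
\[
-\dot P+AP=f_X^*A^\alpha P+\ell_X,\qquad P(T)=A^{-\alpha}\phi'(A^{-\alpha}X(T)).
\]
With $Y=A^\alpha P$, this is \eqref{eq:FB}. We take $\psi=\ell+\frac12|b^*Y|^2$ and $\psi_f=\phi\circ A^{-\alpha}$. Property (T1) holds on every ball, by Assumption~\ref{as:smooth}.

\emph{The control and the state.} By \eqref{eq:diss}, every trajectory satisfies
\begin{equation}\label{eq:en}
\frac{\rd}{\rd t}\|X\|^2+c\|X\|^2\le C(1+|U|^2).
\end{equation}
For an optimal $U$, apply \eqref{eq:max} with $a_j=\int_j^{j+1}|U|^2\rd t$ and $\Gamma=16M$. Let $s'=s+L$, with an integer $L$ to be chosen. Define a competitor $X'$ that uses $U$ before $k$, zero on $[k,\min(s',T)]$, and $U+K(X'-X)$ afterwards.

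Suppose that $s'<T$, and put $E=X'-X$. By \eqref{eq:en} and \eqref{eq:max},
\[
\|E(s')\|^2\le C(1+L)+Ce^{-cL}\sigma ,
\]
with $C$ independent of $L$. By \eqref{eq:stab}, $\|E(t)\|\le e^{-c(t-s')}\|E(s')\|$ for $t\ge s'$. The extra running cost after $s'$ is at most
\[
C\int_{s'}^T\big(\|E\|+|U|\,\|E\|+\|E\|^2\big)\rd t\le C(1+L)+Ce^{-cL}\sigma ,
\]
again by \eqref{eq:max}. Whether or not $s'<T$, optimality and the bounds $|\ell|,|\phi|\le M$ give
\[
\tfrac12\sigma\le2M(s-k)+C(1+L)+Ce^{-cL}\sigma .
\]
The first term on the right is at most $\sigma/8$. Choosing $L$ with $Ce^{-cL}\le1/8$ yields $\sigma\le C$. So all the $a_j$ are bounded, and $\|X\|\le C$ by \eqref{eq:en}.

\emph{The costate.} Rewrite the adjoint equation as
\[
-\dot P+AP-(f_X+bK)^*A^\alpha P=\ell_X+K^*U .
\]
Linearizing \eqref{eq:stab} gives $\ip{A^\alpha P}{(f_X+bK)P}\le(1-M^{-1})\|A^{1/2}P\|^2$. The energy estimate then bounds $\|P\|$, and it bounds $\int\|A^{1/2}P\|^2$ over every unit interval. So $f_X^*A^\alpha P+\ell_X$ is bounded in $L^2$ on unit intervals.

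Convolution with $A^\alpha e^{-At}$ maps $L^2$ to $L^\infty$ for $\alpha\le1/2$. With $t'=\min(t+1,T)$, we obtain
\[
\|Y(t)\|\le\|A^\alpha e^{-A(t'-t)}P(t')\|+C\le C .
\]
Thus (T2) holds when $\cK$ is a product of two large balls.

\emph{Tracking.} Let $\bar Z$ be as in (T3), apply $U=-b^*\bar Y+K(X-\bar X)$, and put $E=X-\bar X$. Between jumps, \eqref{eq:stab} gives
\[
\tfrac12\tfrac{\rd}{\rd t}\|E\|^2\le-M^{-1}\|A^{1/2}E\|^2+\delta\|A^\alpha E\|\le-c\|E\|^2+C\delta^2 .
\]
The jumps add at most $\delta$ to $\|E\|$ per unit time. Hence $\|E\|\le C\delta$, and the cost is within $C\delta T$ of $\mathcal I(\bar Z)$. \qed

\section{Estimates for the Burgers Equation}\label{S2}

We use two standard consequences of the maximum principle (cf.\ \cite{Shir}).

Put $q(t)=|\beta|+\|\mathbf m\|_\infty\int_{t_0}^t|U|$. For $t>t_0$, the function $(x+1)/(t-t_0)+q$ is a supersolution of \eqref{eq:burgers}, and $(x-2)/(t-t_0)-q$ is a subsolution. We compare with these for $t\ge1$, and with functions constant in $x$ for $t\le1$. For every control this gives
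\begin{equation}\label{eq:sup}
\|h(t)\|_{L^\infty}\le C+C\int_{\max(t-1,0)}^t|U|\,\rd t' .
\end{equation}

Next, the difference of two solutions with the same control solves $E_t+(uE)_x=\nu E_{xx}$ with zero boundary values, where $u$ is their average. This linear evolution does not increase the $L^1$ norm. If $|u|\le u_0$ on $[t,t+1]$, then
\begin{equation}\label{eq:L1}
\|E(t+1)\|_{L^1}\le\vartheta(u_0)\|E(t)\|_{L^1},\qquad\vartheta(u_0)<1 .
\end{equation}
Indeed, the dual evolution is that of the diffusion $\rd\xi=u\,\rd t+\sqrt{2\nu}\,\rd W$, killed on leaving $(0,1)$. From any starting point, it is killed within unit time with probability at least $\mathbb P(\sqrt{2\nu}\,W_1>1+u_0)>0$.

\emph{Proof of \eqref{eq:bbound}.} For an optimal $U$, apply \eqref{eq:max} with $a_j=\int_j^{j+1}|U|^2\rd t$. Let $h'$ use zero control on $[k,s]$ and $U$ elsewhere. We have $a_{k-1},a_s\le\Gamma$. By \eqref{eq:sup}, the running state cost of $h'$ on $[k,\min(s+1,T)]$ is at most $C_0(s-k)+C_\Gamma$, where $C_0$ does not depend on $\Gamma$. Its terminal cost is at most $C_\Gamma$ if $T\le s+1$.

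If $T>s+1$, then $\|h'(s+1)-h(s+1)\|_{L^1}\le C_\Gamma$. By \eqref{eq:max}, at least half of the indices $j=s+1,\dots,s+i$ satisfy $a_{j-1}+a_j\le8\Gamma$. On those unit intervals, both solutions are bounded by $C_\Gamma$. By \eqref{eq:L1}, their $L^1$ distance therefore decays exponentially after $s+1$. Their supremum norms grow at most like $C_\Gamma(t-s)^{1/2}$. So the extra cost after $s+1$, including the terminal cost, is at most $C_\Gamma$.

State costs are nonnegative, so optimality gives $r\sigma/2\le C_0(s-k)+C_\Gamma$. Taking $\Gamma=4C_0/r$ bounds $\sigma$. Then \eqref{eq:sup} bounds $\|h\|_{L^\infty}$.

The energy identity for $h-\beta$ bounds $\int\|h_x\|_{L^2}^2$ on unit intervals. Also $\frac{\rd}{\rd t}\|h_x\|_{L^2}^2\le C\|h_x\|_{L^2}^2+C|U|^2$. The uniform Gronwall lemma then bounds $\|h\|_{H^1}$. Finally, $p$ has a bounded source and a bounded terminal value, so the dual form of \eqref{eq:L1} bounds $\|p\|_{L^\infty}$. \qed

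\section{Tameness of the Navier--Stokes Problem}\label{S3}

In this section, unmarked norms are in $L^2$. Optimal controls exist and satisfy $rU_j=-\ip{P}{e_j}$ (cf.\ \cite{AbT}), where
\[
-\dot P+AP+\mathcal B'(X)^*P=X-X_{\rm des},\qquad P(T)=0 .
\]
Here $\mathcal B'(X)E=\mathcal B(E,X)+\mathcal B(X,E)$. Put $\mu_i=\lambda_{i+1}/2$. Ladyzhenskaya's inequality gives a constant $C_*$, independent of $i$, such that
\begin{equation}\label{eq:lady}
\|A^{1/2}E\|^2+\ip{\mathcal B(E,X)}{E}+\mu_i\|\Pi_iE\|^2\ge\big(\mu_i-C_*\|\nabla X\|^2\big)\|E\|^2 .
\end{equation}
Suppose that $X'$ uses the control of $X$ plus the feedback $-\mu_i\Pi_i(X'-X)$, with $i\le m$. Then $E=X'-X$ satisfies
\begin{equation}\label{eq:sync}
\tfrac12\tfrac{\rd}{\rd t}\|E\|^2\le\big(C_*\|\nabla X\|^2-\mu_i\big)\|E\|^2 .
\end{equation}

\emph{Bounds independent of $m$.} By the energy inequality, zero control on $[t_1,t_2]$ costs at most $C_0(t_2-t_1)+C\|X(t_1)\|^2$. Apply \eqref{eq:max} with $\Gamma=2C_0$, taking $a_j$ to be the whole running cost of an optimal trajectory on $[j,j+1]$.

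There are $t_1\in[k-1,k]$ and $t_2\in[s,s+1]$ at which $\|X\|\le C$. If $k=0$ we take $t_1=0$ instead, and if $s=T$ we take $t_2=T$. Let the competitor use zero control on $[t_1,t_2]$ and the feedback above afterwards. If $t_2<T$, the energy inequality and \eqref{eq:max} give
\[
\int_{t_2}^t\|\nabla X\|^2\,\rd t'\le C(1+t-t_2).
\]
Fix $i=i_0$ so large that \eqref{eq:sync} yields $\|E(t)\|\le Ce^{-(t-t_2)}$. By \eqref{eq:max}, the extra cost after $t_2$ is then bounded. Optimality gives
\[
\sigma\le C_0(s-k)+C\le\sigma/2+C .
\]
So the $a_j$ are bounded, independently of $T$ and of $m\ge i_0$. The enstrophy inequality
\[
\tfrac{\rd}{\rd t}\|\nabla X\|^2+\nu\|\Delta X\|^2\le C(1+|U|^2)
\]
now gives $\|\nabla X\|\le R_1$, with $R_1$ independent of $T$ and $m$.

\emph{The costate.} Choose $m_0\ge i_0$ with $\mu_{m_0}\ge C_*(R_1+1)^2+1$, and fix $m\ge m_0$. By \eqref{eq:lady} and $\|\Pi_{m_0}P\|\le r|U|$,
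\[
-\tfrac12\tfrac{\rd}{\rd t}\|P\|^2\le-\|P\|^2+C|U|^2+C\|P\| .
\]
Hence $\|P\|\le C$. The forcing is smooth in space and bounded in $L^2$ on unit time intervals. The standard higher order energy estimates in two dimensions \cite{Temam} therefore bound $X$ in $H^3$. The same estimates for the linear adjoint equation then bound $P$ in $H^2$, uniformly in $T$.

\emph{Conclusion.} Take $H$ to be the divergence-free fields of mean zero in $H^2$, with norm $\|A\cdot\|$. Put $Y=P$, $G_f=0$ and
\[
G=\Big(A^{-1/2}\big(f_0-\mathcal B(X,X)-r^{-1}\Pi_mY\big),\ A^{-1/2}\big(X-X_{\rm des}-\mathcal B'(X)^*Y\big)\Big).
\]
Multiplication maps $H^2\times H^1$ boundedly to $H^1$. So $G$ is a continuous quadratic polynomial on $H\times H$, and (T1) holds on bounded sets.

Let $\cK$ be a product of large balls, with the first one intersected with $\{\|\nabla X\|\le R_1+1\}$. The bounds above give (T2).

For (T3), apply the force $-r^{-1}\Pi_m\bar Y-\mu_{m_0}\Pi_{m_0}(X-\bar X)$. By \eqref{eq:lady} at $\bar X$, the error $E=X-\bar X$ satisfies $\frac12\frac{\rd}{\rd t}\|E\|^2\le-\|E\|^2+C\delta\|E\|$ between jumps. Hence $\|E\|\le C\delta$, and the cost is within $C\delta T$ of $\mathcal I(\bar Z)$. \qed

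\end{document}
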